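# HOW LONG SHOULD THE EXPERT DRIVE? SEGMENTS, ROUNDS AND THE COST OF IMITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An imitation learner can restart the expert from one of its own states and watch it for $t$ steps. DAgger takes $t=1$, behavioral cloning takes the whole horizon $T$, and the POLISH algorithm takes a length in between. We ask which lengths minimize the total number of expert steps when data is collected in $K$ rounds. Consider a deterministic expert in a class of Littlestone dimension $d\ge 5K$, and a target on-policy error $\epsilon$. If all segments have one length, the best choice is about $T/K$, and it costs $\Theta(d\lceil T/K\rceil/\epsilon)$ steps. Alternating long segments with one-step labels is polynomially cheaper. We give an algorithm whose cost is
$$O\Big(\frac d\epsilon+\frac{dT}{K}\,\epsilon^{-1/\lceil K/2\rceil}\Big).$$
A lower bound for all algorithms matches this up to constants when $K=O(1)$ or $K=\Omega(\log(1/\epsilon))$, and up to $O(\sqrt{\log(1/\epsilon)})$ in between. In the worst case, a second round therefore gains at most a constant factor over behavioral cloning, while a third reduces $dT/\epsilon$ to $d/\epsilon+dT/\sqrt\epsilon$. For rich classes, reaching one mistake per episode at DAgger's cost takes $(2+o(1))\ln T/\ln\ln T$ rounds, compared with $\Theta(T)$ for the best single length.

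## 1 INTRODUCTION

Imitation learning consumes two resources. The first is expert effort, since each label may require a tree search, a large language model or a person. The second is rounds of data collection, since each round ends with retraining and redeployment. Behavioral cloning needs one round but pays for entire trajectories (Foster et al., 2024). DAgger (Ross et al., 2011) can save a factor of the horizon in expert effort by labeling isolated states, but it retrains many times (Li & Zhang, 2025).

*Policy Optimization by Local Improvement through Search* (POLISH) connects these methods. In each round it restarts the expert, in parallel, from states visited by the learner, and records segments of $t$ steps. Its analysis identifies a benefit and a penalty that both grow with $t$, and its experiments favor an intermediate length on two of three tasks. The analysis does not locate the best length, and varying the length is left to future work.

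In this paper, we study the least expert effort achievable with a given number of rounds, over all ways of choosing segments. An intermediate length is indeed the best single length. However, segments serve two purposes. Finding out *where* a policy fails takes many restarts, which can be short. Learning *how to continue* from a failure takes long restarts, which can be few. With a single length, the large number is multiplied by the large length. We separate the two purposes, at a price of two rounds for each stage of improvement, and we prove that this price cannot be avoided.

Our contributions are:

- The cost of the best single segment length, up to constants, and a threshold below which no number of segments suffices (Theorem 1).
- An algorithm, HANDOVER, that mixes lengths and improves polynomially on every single length from three rounds onward (Theorem 2).
- A lower bound showing that its exponent $1/\lceil K/2\rceil$ is optimal, even with known deterministic dynamics and restarts from arbitrary states (Theorem 3).

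## 2 RELATED WORK

**Imitation Learning.** For a finite class $\Pi$, put $d=\log_2|\Pi|$. In our terms, Foster et al. (2024) show that behavioral cloning needs $O(dT/\epsilon)$ expert steps. They also show that interaction does not help in general when whole trajectories are charged, although it does help in recoverable tabular problems (Rajaraman et al., 2021). The closest work is Li & Zhang (2025). They charge for each label and obtain $O(d/\epsilon)$ labels in as many rounds, and they leave a cost model for corrective segments to future work. We characterize the tradeoff between these two guarantees. Recent experiments on language agents use teacher continuations from student states (Wang et al., 2026) and compare their lengths under a budget (Ye et al., 2026).

**Concentrating Supervision on Failures.** Training each model where its predecessors fail is the idea of boosting by filtering (Schapire, 1990; Freund, 1995). Rajaraman et al. (2026) use it, with an outcome verifier, to learn final answers from nearly dimension-many full demonstrations in $O(\log(1/\epsilon))$ phases. We have no verifier, we control mistakes along the whole trajectory, and we allow as few as one round. Switching control on a learned warning appears in SafeDAgger (Zhang & Cho, 2017). Stopping at the first disagreement with a validator policy is used by Goel et al. (2026).

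**Proof Techniques.** Our single-length algorithm is a blockwise form of forward training (Ross & Bagnell, 2010). Our fitting routine uses the random-stopping conversion from online to batch learning (Helmbold & Warmuth, 1995). It updates on the first wrong action of a segment, as in online autoregressive learning (Doron-Arad et al., 2026). Hiding a chain of secrets that are revealed one per round is a standard way to bound parallel algorithms (Nemirovski, 1994).

## 3 BACKGROUND & PRELIMINARIES

**Markov Decision Processes.** States and actions are finite. The states are divided into layers $0,\dots,T-1$, and $h(s)$ is the layer of $s$. An episode starts at a random state in layer $0$ and advances one layer per step. The expert $\pi^*$ is an unknown member of a known class $\Pi$ of deterministic Markov policies. The learner may output any policy, including one with memory.

**On-Policy Error.** We measure a policy by
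$$\ell(\pi)=\frac1T\,\mathbb E_\pi\sum_{h=0}^{T-1} I\big(a_h\ne\pi^*(s_h)\big).$$
Rewards are not observed. Suppose they are $\mu$-recoverable, meaning that $V_{\pi^*}(s)-Q_{\pi^*}(s,a)\le\mu$ for all $s,a$. The performance difference identity (Kakade & Langford, 2002) then bounds the loss in undiscounted return:
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_h\big[V_{\pi^*}(s_h)-Q_{\pi^*}(s_h,a_h)\big]\le\mu T\ell(\pi).$$
Equality holds for the reward $\mu I(a=\pi^*(s))$. Our upper and lower bounds therefore apply equally to reaching a return gap of $\mu T\epsilon$.

**Policy Classes.** The class $\Pi$ has *mistake bound* $d$ if some deterministic online learner $\mathsf O$ makes at most $d$ mistakes on every sequence of states labeled by a member of $\Pi$. The least such $d$ is the Littlestone dimension, which is at most $\log_2|\Pi|$ (Littlestone, 1988; Daniely et al., 2015).

**Segments and Rounds.** A *request* $(s,t)$ runs the expert from $s$ and returns a segment of $\min\{t,T-h(s)\}$ state-action pairs. Its *cost* is that number of pairs. A *round* is a batch of requests whose states and lengths are all fixed before any of its answers is seen, as with the parallel workers of POLISH. The learner's own rollouts and computation are not charged.

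Let $N(K)$ be the infimum of all $N$ with the following property. For every MDP of horizon $T$ and every class with mistake bound $d$, some $K$-round algorithm has expected cost at most $N$ and expected error at most $\epsilon$ for every $\pi^*\in\Pi$. Define $N_t(K)$ in the same way, with all requests of length $t$. Throughout,
$$0<\epsilon\le1/8,\qquad 1\le K\le d/5,\qquad r=\lceil K/2\rceil .$$

Our algorithms do not know the dynamics, and they restart the expert only from states they have visited. Our lower bounds allow known dynamics and arbitrary restart states.

## 4 THE HANDOVER ALGORITHM

Section 4.1 describes the policy and the data collection. Section 4.2 describes the fitting routine FIT.

### 4.1 MAIN ALGORITHM

Assume $r\le T$; otherwise the algorithm of Theorem 1 with $t=1$ suffices. Set
$$\delta=\frac{\epsilon^{1/r}}{70},\qquad \gamma=e^{-r/T},\qquad \tau=\frac1{1-\gamma},\qquad W=\Big\lceil\frac Tr\ln\frac1\delta\Big\rceil,$$
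$$n=\Big\lceil\frac{2d}{r\delta}\Big\rceil,\qquad m_1=\lceil n\tau\rceil,\qquad m_2=\Big\lceil\frac{3dW}{\epsilon T}\Big\rceil,\qquad R=\Big\lceil\frac{3r}\epsilon\Big\rceil .$$
Each occurrence of $G$ denotes a fresh geometric variable, with $\mathbb P(G\ge i)=\gamma^i$ for $i\ge0$. Thus $\mathbb E[G+1]=\tau\le 2T/r$.

The output policy divides an episode into at most $r$ *legs*. Leg $j$ has a *driver* $f_j$, a cutoff layer $h_j$ and, if $j<r$, a *checker* $g_j$. Drivers and checkers are both predictors of the expert's action. The policy acts as follows.

- Leg 1 is reached at the initial state.
- If leg $j$ is reached in a layer below $h_j$, the episode is *abandoned*, and a fixed action is played from then on.
- Otherwise, leg $j<r$ follows $f_j$ until it has taken $W$ steps or meets a state where $f_j$ and $g_j$ disagree. Leg $j+1$ is reached at that state, before an action is taken there.
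- Leg $r$, unless abandoned, follows $f_r$ to the end.

Let $\nu_j(s)$ be the probability that leg $j$ is reached at $s$. It depends only on the earlier legs, and its total mass $|\nu_j|$ may be less than one. Let $\nu_j'$ be its restriction to layers $h\ge h_j$, and define the probability distribution
$$\rho_j(s)\ \propto\ \nu'_j(s)\,\gamma^{h(s)} .$$
This weighting favors the episodes that have made the least progress.

Drivers are trained on long segments from $\rho_j$. Checkers are trained on *probes*, which are one-step requests of two types.

- **Type 1.** Draw a state from $\rho_j$, follow $f_j$ for $G$ steps, and request the label there. These probes limit needless handovers.
- **Type 2.** Start a new episode. If it reaches leg $j$ and is not abandoned, follow $f_j$ for a number of steps uniform on $\{0,\dots,W-1\}$, and request the label there. These probes limit undetected mistakes.

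A probe whose episode ends or is abandoned before the request is *empty* and costs nothing.

---

**Algorithm 1** HANDOVER

1. **for** $j=1,\dots,r$ **do**
2. &emsp;Run $R$ episodes up to leg $j$. Let $h_j$ be the earliest layer at which any of them reaches it.
3. &emsp;If none reaches it, set $h_j=\infty$ and **return** the policy.
4. &emsp;*Round $2j-1$.* Make $n$ independent requests $(s,G+1)$ with $s\sim\rho_j$. Set $f_j\leftarrow$ FIT(answers).
5. &emsp;If $j=r$, **return** the policy.
6. &emsp;*Round $2j$.* Make $m_1+m_2$ independent probes, each of type $i$ with probability $m_i/(m_1+m_2)$. Set $g_j\leftarrow$ FIT(answers).
7. **end for**

---

To sample from $\rho_j$, run episodes up to leg $j$ and accept one that arrives in layer $h\ge h_j$ with probability $\gamma^{h-h_j}$.

### 4.2 AN ONLINE LEARNER AS THE FITTING ROUTINE

FIT reads a list of segments in order, including the empty ones. Before each segment it records the current hypothesis of $\mathsf O$. If that hypothesis disagrees with the segment, FIT gives $\mathsf O$ the first pair on which it is wrong. We call this an *update*. At the end, FIT returns one of the recorded hypotheses uniformly at random.

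The online learner is never reset. Each update is one of its mistakes, so all calls to FIT together make at most $d$ updates. The rounds therefore share the complexity $d$.

## 5 THEORETICAL ANALYSIS

We first find the best single length. We then show what mixed lengths achieve, and that little more is possible. All proofs are in the Appendix.

### 5.1 THE BEST SINGLE SEGMENT LENGTH

**Theorem 1.** *Let $1\le t\le T$.*

*(a) If $Kt<(1-\epsilon)T$, then $N_t(K)=\infty$. This remains true if shorter requests are allowed.*

*(b) $N_t(K)\ge dt/(512\epsilon)$. This remains true if longer requests are allowed.*

*(c) If $Kt\ge T$, then $N_t(K)\le 2dt/\epsilon$.*

*Consequently $\min_tN_t(K)=\Theta(d\lceil T/K\rceil/\epsilon)$, and $t=\lceil T/K\rceil$ attains this order.*

So the balance point suggested by POLISH exists, and the number of rounds determines it. Shorter segments cannot cross the horizon in time. Longer ones add cost to restarts that are needed in any case.

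### 5.2 MIXING LONG SEGMENTS WITH ONE-STEP LABELS

**Theorem 2.** *If $r\le T$, HANDOVER uses at most $K$ rounds, has expected error at most $\epsilon$, and has expected cost at most*
$$32\,\frac d\epsilon+1260\,\frac{dT}{r}\,\epsilon^{-1/r}.$$
*Its expected number of learner rollouts is polynomial in $d$, $T$ and $1/\epsilon$. The displayed expression bounds $N(K)$ also when $r>T$.*

The proof follows the potential $\sum_s\nu_j(s)\gamma^{h(s)}$. An early handover is rare, because it requires an early mistake by the driver or the checker. A late handover is heavily discounted. Each pair of rounds therefore multiplies the potential by $O(\delta)$, in an amortized sense. The drivers need only the coarse accuracy $\delta\approx\epsilon^{1/r}$, and the fine accuracy $\epsilon$ is bought with one-step labels.

### 5.3 WHY EACH IMPROVEMENT TAKES TWO ROUNDS

One might hope to overlap the two kinds of rounds and obtain the exponent $1/K$. The next theorem rules this out.

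**Theorem 3.** *There is a universal constant $c_0>0$ such that*
$$N(K)\ \ge\ c_0\Big(\frac d\epsilon+\frac{dT}{\kappa r}\,\epsilon^{-1/r}\Big),\qquad \kappa=\min\Big\{r,\ \max\Big\{1,\frac{\ln(1/\epsilon)}r\Big\}\Big\}.$$
*The hard instances have deterministic transitions, $\mathrm{poly}(T/\epsilon)$ actions, and $\log|\Pi|=O(d\log(T/\epsilon))$.*

Theorems 2 and 3 differ by a factor $O(\kappa)$. This factor is constant when $K=O(1)$ or $K=\Omega(\log(1/\epsilon))$, and $\kappa\le\sqrt{\ln(1/\epsilon)}$ always.

In the hard instance, the expert behaves unusually on a hidden fraction $1/M$ of episodes. One round of short requests can find these episodes, but it cannot see far into them. Another round can follow them at length, but it will probably miss the fraction $1/M$ of *those* episodes in which the next surprise occurs. Doing both jobs in one round takes about $M$ long requests. With fewer, a fraction $M^{-\lceil K/2\rceil}$ of the episodes remains unsolved.

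## 6 COMPARISON OF COLLECTION STRATEGIES

We compare the guarantees at $\epsilon=1/T$, which is one mistake per episode. The comparison is analytical; we ran no experiments and have not optimized constants. The first two rows take $d=\log_2|\Pi|$ and omit confidence terms.

| Strategy | Rounds | Expert steps |
|---|---|---|
| Behavioral cloning (Foster et al., 2024) | $1$ | $O(dT^2)$ |
| State-wise DAgger (Li & Zhang, 2025) | $O(dT)$ | $O(dT)$ |
| Best single length | $K\le T$ | $\Theta(dT^2/K)$ |
| Best algorithm | $1$ or $2$ | $\Theta(dT^2)$ |
| Best algorithm | $3$ or $4$ | $\Theta(dT^{3/2})$ |
| Best algorithm | $5$ or $6$ | $\Theta(dT^{4/3})$ |

The number of rounds needed to match DAgger's cost is determined up to lower-order terms.

**Corollary 1.** *Fix $C_0\ge1300$. Let $\epsilon=1/T$ and $d\ge5T$, and let $T\to\infty$. The least $K$ with $N(K)\le C_0dT$ is $(2+o(1))\ln T/\ln\ln T$. The least $K$ with $\min_tN_t(K)\le C_0dT$ is $\Theta(T)$.*

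## 7 CONCLUSION AND FUTURE WORK

With a single segment length, the cost of imitation falls only in proportion to $1/K$. When long segments alternate with one-step labels, every second round lowers the exponent of $1/\epsilon$ in the horizon-dependent term. No method lowers it faster.

We have not removed the factor $\kappa$ for intermediate $K$, and we do not treat $K>d/5$. The expert here is fixed, deterministic and realizable, whereas a search-based expert is random and changes with the learner. Finally, our model fixes each length when the request is made. It would be interesting to know whether workers that can extend a segment after a surprising label achieve the exponent $1/K$.

## A PROOFS FROM SECTION 5

### A.1 THE FITTING LEMMA

We use the following *coupling fact*. Started at the same state, the runs of a deterministic Markov policy $f$ and of $\pi^*$ have the same law up to and including the first state at which they disagree.

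**Lemma 1.** *Suppose that, given the past, FIT receives $m$ independent and identically distributed segments. Let $\mathrm{err}(f)$ be the probability that $f$ disagrees with a fresh segment from this distribution. Let $\hat f$ be the output and $X$ the number of updates. Then, given the past, for every $0<\theta\le1$,*
$$\mathbb E[\mathrm{err}(\hat f)]=\frac{\mathbb E[X]}m,\qquad \mathbb E\big[\mathrm{err}(\hat f)\,e^{-\theta X}\big]\le\frac2{m\theta}.$$

*Proof.* Let $\xi_i$ indicate an update on segment $i$, and let $X_{<i}=\xi_1+\dots+\xi_{i-1}$. Let $p_i$ be the value of $\mathrm{err}$ for the hypothesis recorded before segment $i$. Then $p_i$ is the conditional mean of $\xi_i$ given the earlier segments. Averaging over $i$ gives the first claim. For the second,
$$\mathbb E\sum_ip_ie^{-\theta X}\le\mathbb E\sum_ip_ie^{-\theta X_{<i}}=\mathbb E\sum_i\xi_ie^{-\theta X_{<i}}\le\sum_{x\ge0}e^{-\theta x}\le\frac2\theta .$$
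Divide by $m$. $\square$

### A.2 THE HARD INSTANCES

Fix positive integers $k\le d$, $L$, $A$, $M_1,\dots,M_k$ and $T_0\le T$, with $(k-1)L\le T_0$. Put $C=\lfloor d/k\rfloor$.

The actions are the symbol $0$ and the elements of $k$ disjoint alphabets $\mathcal A_1,\dots,\mathcal A_k$, each of size $A$. A state is a triple $(c,z,u)$. Here $c\in[C]$ is a *copy*, $z\in\prod_i[M_i]$, and $u$ is the list of actions taken so far. Initially $(c,z)$ is uniform and $u$ is empty. Each action is appended to $u$.

For each copy separately, an expert has *keys* $y_i\in\mathcal A_i$ and *gates* $w_i\in[M_i]$, for $i\le k$. Key $i$ is *due* at $(c,z,u)$ if all of the following hold:

- the layer is below $T_0$;
- $z_j=w_j$ for every $j\le i$;
- either $i=k$, or $y_i$ occurs fewer than $L$ times in $u$.

The expert plays the due key of least index, and plays $0$ if no key is due. Let $\Pi$ contain all such experts.

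This class has mistake bound $d$. A label $y_i$ reveals $y_i$ and $w_1,\dots,w_i$ for its copy, and these determine where key $i$ is due. Predict the due key of least index among those already seen, or $0$ if there is none. This prediction fails only when the label is a new key, which happens at most $Ck\le d$ times.

**The masked game.** We analyze one copy, with uniformly random keys and gates, through a $K$-round game. The game maintains a *level*, initially $0$. A round that starts at level $v$ proceeds as follows.

1. In each submitted history $u$, every symbol from an alphabet $\mathcal A_i$ with $i>v$ is replaced by $0$.
2. The expert runs from each resulting state, and its actions are returned.
3. The new level is the larger of $v+1$ and the greatest index of a key shown in the round.

Consider deterministic players whose total cost is at most $B$ on every sequence of answers, and who obey any restriction on lengths that is in force. Let $p(B)$ be the greatest probability with which such a player is shown $y_k$.

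**Lemma 2.** *Let $B>0$. For a uniformly random expert, any $K$-round algorithm of expected cost at most $N$ has expected error at least*
$$\frac{T_0-(k-1)L}{T\prod_iM_i}\Big(1-p(B)-\frac N{CB}-\frac{(B+1)T}A\Big).$$

*Proof.* Fix a copy $c$. Condition on the parameters of the other copies, and on all random choices of the algorithm and of its output policy. The algorithm becomes a deterministic player for copy $c$. Make this player stop requesting, and output a fixed policy, if its next batch would raise its cost on $c$ above $B$ or if it receives answers that no expert could give. Run it in the masked game. We bound four events.

(i) *The key $y_k$ is shown.* This has probability at most $p(B)$.

(ii) *A history submitted at some level $v$ contains a key $y_i$ with $i>v$.* The earlier answers show no such key, and they were computed from histories with no symbol of $\mathcal A_i$. Given those answers, the keys above level $v$ are therefore still uniform. There are at most $B$ requests, each with at most $T$ symbols. The probability is at most $BT/A$.

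(iii) *The key $y_k$ is not shown, but the output policy plays it when started at $(c,w,\emptyset)$.* The value of $y_k$ affects an answer only by being shown. If it is not shown, it remains uniform given $w$ and the answers. The probability is at most $T/A$.

(iv) *In the real interaction, the original algorithm spends more than $B$ on copy $c$.* After the conditioning is removed, this has probability at most $N_c/B$, where $N_c$ is the expected cost on that copy.

Outside (ii) and (iv), induction over the rounds shows that the real and masked interactions coincide: masking removes no key, and the player never stops early. So outside all four events, the real output policy never plays $y_k$ when started at $(c,w,\emptyset)$.

In that episode the expert's action is a key at each of the first $T_0$ steps. Each $y_i$ with $i<k$ can be played correctly at most $L$ times. The policy thus makes at least $T_0-(k-1)L$ mistakes. This initial state has probability $1/(C\prod_iM_i)$. Sum over $c$ and use $\sum_cN_c\le N$. $\square$

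We will use the following consequence. Take $A=\lceil8(B+1)T\rceil$. Then every algorithm of expected cost $N$ and expected error at most $\epsilon$ satisfies
$$T_0-(k-1)L\ge\frac T2,\quad \prod_iM_i\le\frac1{8\epsilon},\quad p(B)\le\frac14\quad\Longrightarrow\quad N>\frac{CB}4. \tag{1}$$
Indeed, if $N\le CB/4$, Lemma 2 gives error at least $4\epsilon\cdot\frac38>\epsilon$.

### A.3 PROOF OF THEOREM 1

*(a)* Take $k=K+1$, $L=t$, $T_0=T$ and all $M_i=1$. In a masked round at level $v<K$, key $v+1$ stays due throughout every segment of length at most $t$. No later key is shown, so the level rises by exactly one. Hence $p(B)=0$ for every $B$. For any finite $N$, choose $B$ and then $A$ large. The bound of Lemma 2 approaches $1-Kt/T$, which exceeds $\epsilon$.

*(b)* Take $k=L=1$, $T_0=\lceil T/2\rceil$ and $M_1=M=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Only a request starting below layer $T_0$ can show the key. If its length is at least $t$, it costs at least $\min\{t,T-T_0+1\}\ge t/2$.

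A player that receives only zeros therefore names at most $2B/t$ values of $z_1$ in such requests. The key is shown only if $w_1$ is among these values, so $p(B)\le2B/(tM)$. With $B=tM/8$ and $C=d$, (1) gives $N>dtM/32\ge dt/(512\epsilon)$.

*(c)* Divide the horizon into $\lceil T/t\rceil\le K$ consecutive blocks of length $t$, the last possibly shorter. In round $i$, follow the policies already chosen for the earlier blocks to the start of block $i$. Do this independently $m=\lceil dt/(\epsilon T)\rceil$ times, and request a segment of length $t$ each time. Use the output $f_i$ of FIT as the policy for block $i$.

By the coupling fact, the probability of any mistake in block $i$ is $\mathrm{err}(f_i)$. There are at most $d$ updates in all, so Lemma 1 bounds the expected number of mistakes by $td/m\le\epsilon T$. The cost is $mT\le dt/\epsilon+T\le2dt/\epsilon$, because $T\le Kt\le dt$.

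Finally, (a) shows that finite cost requires $t\ge\max\{1,7T/(8K)\}$. Together with (b) and (c), this gives the last claim. $\square$

### A.4 PROOF OF THEOREM 2

If $r>T$, then $K\ge T$, and Theorem 1(c) gives $N(K)\le2d/\epsilon$. Assume $r\le T$. The algorithm uses at most $2r-1\le K$ rounds.

For the analysis, let $\nu_{r+1}(s)$ be the probability that $f_r$ takes control and makes its first mistake at $s$. If the algorithm returns in line 3 of iteration $j$, set $\nu_j'$ and all later measures to zero. Let $X_j$ be the number of updates in iteration $j$, so that $\sum_jX_j\le d$.

Let $\mathrm{err}_i(g_j)$ be the probability that $g_j$ disagrees with a fresh probe of type $i$. For the mixture used in line 6,
$$m_1\,\mathrm{err}_1(g_j)+m_2\,\mathrm{err}_2(g_j)=(m_1+m_2)\,\mathrm{err}(g_j). \tag{2}$$

**Step 1: few episodes reach the later legs.** We claim that
$$\mathbb E|\nu_{j+1}|\le e^{2r}(3\delta)^j\qquad(0\le j\le r). \tag{3}$$

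Put $\Phi_j=\sum_s\nu_j(s)\gamma^{h(s)}$, so that $\Phi_1=1$. Let $j<r$, and consider a run of $f_j$ from $\rho_j$. Let $Y$ and $Z$ be the numbers of steps before the first states at which $f_j$ and $g_j$, respectively, differ from $\pi^*$. Let $H$ be the number of steps before the handover. Each of these is $\infty$ if the episode ends first, and we set $\gamma^\infty=0$.

When driver and checker disagree, one of them is wrong. Hence $H\ge\min\{Y,Z,W\}$. By the definition of $\rho_j$,
$$\Phi_{j+1}\le\Phi_j\,\mathbb E_{\rho_j}[\gamma^H]\le\Phi_j\big(\mathbb E_{\rho_j}[\gamma^Y]+\mathbb E_{\rho_j}[\gamma^Z]+\gamma^W\big).$$
We bound the three terms.

- By the coupling fact, $f_j$ disagrees with an expert segment of length $G+1$ with probability $\mathbb P(Y\le G)$. Thus $\mathbb E_{\rho_j}[\gamma^Y]=\mathrm{err}(f_j)$.
- Since $\mathbb P(G=i)=\gamma^i/\tau$, we have $\mathbb E_{\rho_j}[\gamma^Z]\le\sum_i\gamma^i\,\mathbb P(g_j\text{ is wrong after }i\text{ steps})=\tau\,\mathrm{err}_1(g_j)$.
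- The choice of $W$ gives $\gamma^W\le\delta$.

Take $\theta=r/d\le1$, and condition on everything before line 4 of iteration $j$. Apply Lemma 1 to each of the two calls to FIT. Since $X_j$ is at least the number of updates in either call, the lemma and (2) give
$$\mathbb E\big[\mathrm{err}(f_j)e^{-\theta X_j}\big]\le\frac2{n\theta}\le\delta,\qquad \mathbb E\big[\tau\,\mathrm{err}_1(g_j)e^{-\theta X_j}\big]\le\frac{2\tau}{m_1\theta}\le\delta .$$
Under this conditioning we therefore have $\mathbb E[\Phi_{j+1}e^{-\theta X_j}]\le3\delta\,\Phi_j$. The same inequality holds for $j=r$, where only the term with $Y$ is present. It is trivial after an early return.

Iterating gives $\mathbb E[\Phi_{j+1}e^{-\theta(X_1+\dots+X_j)}]\le(3\delta)^j$. Now $\theta\sum_iX_i\le r$ and $|\nu_{j+1}|\le\gamma^{-T}\Phi_{j+1}=e^r\Phi_{j+1}$. This proves (3).

**Step 2: the error.** Mistakes have three sources.

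*Abandoned episodes.* A fresh episode is abandoned at leg $j$ only if it reaches that leg strictly earlier than all $R$ episodes of line 2. Here failure to reach the leg counts as layer $\infty$. By exchangeability, this has probability at most $1/(R+1)$. The total contribution to the expected error is at most $r/(R+1)\le\epsilon/3$.

*Legs $j<r$.* Such a leg takes at most $W$ steps, and it acts only where $f_j=g_j$. Each of its mistakes is thus also a mistake of $g_j$, so their expected number is at most $W\,\mathrm{err}_2(g_j)$. By (2) and Lemma 1,
$$\sum_{j<r}W\,\mathbb E[\mathrm{err}_2(g_j)]\le\frac W{m_2}\sum_j\mathbb E[X_j]\le\frac{Wd}{m_2}\le\frac{\epsilon T}3 .$$

*The last leg.* By (3), the probability that it makes any mistake is at most $(3e^2\delta)^r=(3e^2/70)^r\epsilon\le\epsilon/3$.

Each source contributes at most $\epsilon/3$, so the expected error is at most $\epsilon$.

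**Step 3: the cost.** We have $n\le3d/(r\delta)$, $\tau\le2T/r$ and $m_1\le2n\tau$. The long segments and the type 1 probes together have expected cost at most
$$3rn\tau\le\frac{18\,dT}{r\delta}=1260\,\frac{dT}r\,\epsilon^{-1/r}.$$

A type 2 probe in iteration $j$ is nonempty with probability at most $|\nu_j|\min\{W,T\}/W$. Put $\Lambda=\ln(1/\delta)>4$. Since $3\delta\le\sqrt\delta$, we can apply (3) and split the sum at $\lceil4r/\Lambda\rceil$:
$$\sum_{j=1}^r\mathbb E|\nu_j|\le\sum_{j\ge0}\min\{1,e^{2r-j\Lambda/2}\}\le\frac{4r}\Lambda+3 .$$
From $W\le T\Lambda/r+1$ and $r\le T$, we obtain
$$\min\{W,T\}\Big(\frac{4r}\Lambda+3\Big)\le\frac{4rW}\Lambda+3T\le8T .$$
Also $dW/(\epsilon T)\ge1$, so $m_2/W\le4d/(\epsilon T)$. The type 2 probes therefore have expected cost at most $32d/\epsilon$.

**Step 4: learner rollouts.** Let $x_h$ be the mass of $\nu_j$ in layer $h$. Then $\mathbb P(h_j=h)\le Rx_h$. Given $h_j=h$, the sampler for $\rho_j$ accepts with probability at least $x_h$. One sample thus takes at most $\sum_{h:x_h>0}Rx_h/x_h\le RT$ rollouts in expectation. The expected total is at most $r\big(R+m_2+(n+m_1)RT\big)$, which is polynomial in $d$, $T$ and $1/\epsilon$. $\square$

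### A.5 PROOF OF THEOREM 3

We place a nontrivial gate before every second key.

**Lemma 3.** *Let $k>K$ be odd and let $T_0=T$. Let $M_i=M$ for even $i$ and $M_i=1$ for odd $i$. Then*
$$p(B)\le\frac{4B}{LM(k-K)} .$$

*Proof.* Let $b<k$ be a positive even index. In a round starting at level $v<b$, call a request a *trial of gate $b$* if its cost is at least $L\max\{1,b-1-v\}$. The trial *succeeds* if $z_b=w_b$. Let $n_b$ be the total number of trials of gate $b$.

For fixed $v$, the numbers $\max\{1,b-1-v\}$ are distinct positive integers as $b$ ranges over the even indices above $v$. A request of cost $t$ is therefore a trial of at most $t/L$ gates, and
$$\sum_bn_b\le B/L. \tag{4}$$

*Showing $y_k$ requires many successes.* Call $i\in\{1,\dots,k-1\}$ *skipped* if a single round takes the level from below $i$ to above $i$. If $y_k$ is shown, the level takes at most $K-1$ values in $\{1,\dots,k-1\}$. So at least $k-K$ indices are skipped.

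Suppose $i$ is skipped from level $v$. The new level is at least $i+1\ge v+2$, so some segment shows a key of index greater than $i$. Its request has $z_j=w_j$ for all $j\le i+1$. When that key is shown, none of the keys $v+1,\dots,i$ is due, so each has occurred $L$ times. The masked history contained none of them, so the segment costs at least $(i-v)L$.

Let $b$ be the even member of $\{i,i+1\}$. Since $i-v\ge\max\{1,b-1-v\}$, this request is a successful trial of gate $b$. Each gate accounts for at most two skipped indices. Hence
$$(k-K)\,\mathbb P(y_k\text{ is shown})\le2\sum_b\mathbb P(\text{some trial of gate }b\text{ succeeds}). \tag{5}$$

*A success requires many trials.* Fix $b$, and condition on all keys and all gates except $w_b$. Define a reference game by giving $w_b$ a value outside $[M]$. We compare it with the actual masked game.

In a round starting at level $v\le e_b:=b-2$, a request with $z_b\ne w_b$ has the same answer in both games. The same holds for a request that is not a trial of gate $b$. To see this, note that such a request costs less than $(b-1-v)L$. If $z_j\ne w_j$ for some $j<b$, no key of index at least $b$ is ever due. Otherwise, at every step, at least one of the keys $v+1,\dots,b-1$ is due. In both cases the answer does not depend on $w_b$.

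The only other round containing trials of gate $b$ is one that starts at level $e_b+1=b-1$. Its requests are fixed before any of its answers is seen, and after it the level is at least $b$. So the trials of gate $b$ are the same in the two games, up to and including the first that succeeds in the actual game.

Let $\zeta_1,\dots,\zeta_x$ be the distinct values of $z_b$ in the reference trials, in order of first appearance. This list does not depend on $w_b$, so the probability of a success is $x/M$. For $j\le x$, we have $n_b\ge j$ whenever $w_b\notin\{\zeta_1,\dots,\zeta_{j-1}\}$. Since $x\le M$,
$$\mathbb E[n_b]\ge\sum_{j=1}^x\Big(1-\frac{j-1}M\Big)\ge\frac x2 .$$
The probability of a success at gate $b$ is thus at most $2\,\mathbb E[n_b]/M$. Remove the conditioning and combine this with (4) and (5). $\square$

*Proof of Theorem 3.* Theorem 1(b), with $t=1$ and longer requests allowed, gives $N(K)\ge d/(512\epsilon)$. It remains to obtain the second term. Put
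$$\lambda=\ln\frac1\epsilon,\qquad \Delta=\big\lfloor\min\{r,r^2/\lambda\}\big\rfloor,\qquad q=r+\Delta,\qquad k=2q+1 .$$
Then $k\le5r\le d$. Since $K\le2r$,
$$k-K\ge2\Delta+1\ge\max\big\{1,\min\{r,r^2/\lambda\}\big\}=\frac r\kappa .$$

If $T<2k$, then $dT\epsilon^{-1/r}/(\kappa r)\le10d/\epsilon$, and the first bound suffices. Otherwise use the instance of Lemma 3 with
$$L=\Big\lfloor\frac T{2k}\Big\rfloor\ge\frac T{4k},\qquad M=\big\lfloor(8\epsilon)^{-1/q}\big\rfloor,\qquad B=\frac{LM(k-K)}{16}.$$
There are $q$ even indices, so $\prod_iM_i=M^q\le1/(8\epsilon)$. Also $(k-1)L\le T/2$, and Lemma 3 gives $p(B)\le1/4$. Thus (1) applies.

Since $\lambda(1/r-1/q)\le\lambda\Delta/r^2\le1$, we have $M\ge\epsilon^{-1/q}/16\ge\epsilon^{-1/r}/(16e)$. Using $C\ge d/(2k)$,
$$N(K)\ge\frac{CB}4\ge\frac{dT\,M(k-K)}{512\,k^2}\ge\frac1{512\cdot25\cdot16e}\cdot\frac{dT}{\kappa r}\,\epsilon^{-1/r}.$$
Averaging the two lower bounds proves the inequality.

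In both instances used here, $k\le T$, $M\le1/\epsilon$ and $B\le TM$, so $A=O(T^2/\epsilon)$. There are $kA+1$ actions, and $\log|\Pi|\le Ck\log(AM)=O(d\log(T/\epsilon))$. $\square$

### A.6 PROOF OF COROLLARY 1

If $r\ln r\ge\ln T$, then $T^{1/r}\le r$, and Theorem 2 gives $N(2r-1)\le1292\,dT$. The least such $r$ is $(1+o(1))\ln T/\ln\ln T$.

Conversely, suppose that $N(K)\le C_0dT$ and $r\le\ln T$. Then $\kappa r\le\ln T$, so Theorem 3 gives $c_0T^{1/r}\le C_0\ln T$. Hence $r\ge(1-o(1))\ln T/\ln\ln T$. Since $K\ge2r-1$, the first claim follows.

For a single length, Theorem 1(b) forces $t\le512C_0$. Theorem 1(a) then forces $K\ge(T-1)/(512C_0)$. By Theorem 1(c), $K=T$ and $t=1$ suffice. $\square$
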